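# Dueling Convex Optimization with Dissent

Claude

*Autonomous unpublished manuscript*

## Abstract

When each comparison is answered by a different convex function, the minimizer of the average function cannot be identified (Saha et al., 2021). We ask what happens if the functions agree on where the minimum is, and only a fraction $\theta$ of the answers dissent. The minimizer then wins every duel with probability at least $1-\theta$, so it is identifiable. We show that it can still be exponentially hard to find, and we determine the exponent up to logarithmic factors.

For smooth, strongly convex functions on $\mathbb R^d$ with condition number $\kappa$, let $H=\min\{\theta d,\theta^2\kappa\}$. If each answer is wrong with probability at most $\theta\le 1/20$, then $e^{\Omega(H)}$ duels are necessary to halve the distance to the minimizer, and $\mathrm{poly}(d,\kappa)\,e^{\tilde O(H)}$ are sufficient. Polynomial query complexity therefore ends at $\theta\approx\max\{1/d,1/\sqrt\kappa\}$. The threshold is the same when nobody errs. If the functions are i.i.d., a $1-\theta$ fraction share a minimizer, and all feedback is exact, then $e^{\Omega(\sqrt H)}$ queries are necessary, even with access to values and gradients.

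## 1. Introduction

In dueling convex optimization, a learner presents two points and is told which has the smaller function value. Saha et al. (2021) solve this problem for one fixed function by normalized gradient descent, removing noise by repeating each duel. They also prove an impossibility theorem for functions that change between rounds. In their example, one point wins 99% of the duels and yet fails to minimize the average, because comparisons do not reveal the scale of a function.

A designer might be content with that popular point. In the example it is easy to find, since 99% of the functions are identical and a majority vote recovers their common answer. But users who agree on the best option may disagree on how to rank the others. Repeating a duel between two suboptimal points then only measures how the population splits. Can we still find the point that almost everybody likes best?

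**Problem Formulation (informal).** Each round brings a new $\alpha$-strongly convex, $\beta$-smooth function, which answers one duel. The functions share an unknown minimizer $x^*$. With probability at most $\theta$ the answer is unreliable, either through error or because it comes from a user with a different minimizer. The goal is to approximate $x^*$ with few duels.

**Our contributions.** Write $\kappa=\beta/\alpha$ and $H=\min\{\theta d,\theta^2\kappa\}$.

- Every learner needs $e^{\Omega(H)}$ duels, even for i.i.d. quadratics (Thm. 1).
- We give a learner that matches this exponent up to logarithmic factors, even for adaptively chosen functions (Thm. 3). It uses two different elimination procedures, one for each term of $H$. Changing functions alone, or errors alone, cost only polynomially many duels (Rem. 1).
- Hardness persists without false answers. A sincere convex minority of mass $\theta$ can hide the optimum of everybody else for $e^{\Omega(\sqrt H)}$ rounds, even from a first-order learner (Thm. 10).

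These are bounds on query complexity. Our algorithms are not computationally efficient.

**Related work.** Comparisons with bounded error probability go back to Feige et al. (1994) and, in optimization, to Jamieson et al. (2012). For a fixed function they are handled by majority votes (Saha et al., 2021; Richtárik & Mahran, 2026). For changing functions, Lu et al. (2026) and Chen et al. (2026) obtain positive results under a smooth link, which reveals the scale of the function. Chen et al. also show that sign comparisons do not identify the direction of the mean gradient. Ge et al. (2026) estimate moments of a population of linear utilities from few queries per voter. Our obstruction is different from these identifiability barriers: the target is identifiable, and the difficulty is in searching for it.

The closest robustness result is due to Turan et al. (2020). For a fixed function, they show that normalized gradient descent tolerates corruption probability below $\cos\phi/(1+\cos\phi)$, where $\phi$ bounds the angle between $\nabla f(x)$ and $x-x^*$. Here $\cos\phi\ge\kappa^{-1/2}$, so their argument already points to the tractability of $\theta\lesssim\kappa^{-1/2}$. We give lower bounds against all algorithms, identify the second threshold $1/d$, and find the complexity beyond both. Similar thresholds occur for one function with an erroneous value oracle (Belloni et al., 2015; Singer & Vondrák, 2015; Risteski & Li, 2016). Thm. 1 follows the scheme, familiar from that literature, of hiding a random direction within the error tolerance. Other borrowed ideas are credited where they are used.

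## 2. Preliminaries and Problem Statement

**Notation.** Norms are Euclidean, $\operatorname{sign}(0)=1$, and $\tilde O$ hides powers of $\ln(2d\kappa)$. Let $\mathcal F$ be the class of $\alpha$-strongly convex, $\beta$-smooth functions on $\mathbb R^d$, and $\mathcal F(x^*)$ the subclass minimized at $x^*$. For $f\in\mathcal F(x^*)$, the quantity $\langle\nabla f(x),x-x^*\rangle$ is at least $\alpha\|x-x^*\|^2$ and at least $\|\nabla f(x)\|^2/\beta$. Hence

$$\langle\nabla f(x),x-x^*\rangle\ge\kappa^{-1/2}\|\nabla f(x)\|\,\|x-x^*\|.\tag{1}$$

**Problem Setup.** A point $x^*$ with $\|x^*\|\le1$ is hidden. In round $t$ the learner plays a duel $(x_t,y_t)$ and receives $o_t\in\{\pm1\}$. We study two models.

1. *Bounded error.* The environment chooses $f_t\in\mathcal F(x^*)$, knowing the past but not the learner's fresh randomness. Conditionally on everything drawn so far, including $f_t$ and the duel, $o_t=\operatorname{sign}(f_t(x_t)-f_t(y_t))$ with probability at least $1-\theta$.
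2. *Sincere dissent.* The $f_t$ are i.i.d. from a distribution $\mathcal P$ on $\mathcal F$ with $\mathcal P(\mathcal F(x^*))\ge1-\theta$, and every answer is exact.

The second model is a special case of the first. To see this, draw $f_t$ from $\mathcal P$ conditioned on $\mathcal F(x^*)$, and let a dissenter answer instead with probability $1-\mathcal P(\mathcal F(x^*))$.

**Objective.** Given $d,\kappa,\theta$ and $\epsilon,\delta\in(0,1)$, output $\hat x$ with $\Pr(\|\hat x-x^*\|\le\epsilon)\ge1-\delta$ using as few duels as possible.

## 3. Dissent leads to Exponential Hardness

The hard functions have random low-rank curvature. For almost every duel, the resulting split of the votes depends so weakly on $x^*$ that the errors can erase the dependence.

**Theorem 1.** *Let $0<\theta\le1/2$. For every learner playing $T\ge1$ duels, there is a bounded-error instance with i.i.d. quadratic $f_t$ on which*
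$$\Pr(\|\hat x-x^*\|\le1/2)\le6T\,e^{-H/250}.$$

*Proof.* Let $n=\min\{d,\lfloor\theta\kappa/5\rfloor\}$, so that $n\theta\ge H/5-1$. If $n\theta<50$, the claimed bound exceeds one. Assume $n\theta\ge50$.

**The functions.** Identify $\mathbb R^n$ with the first $n$ coordinates, and draw $x^*=z$ uniformly from its unit sphere. Put $D=I-(1-\sqrt\theta)zz^\top$. For independent $a_1,a_2\sim\mathcal N(0,I_n)$, let
$$f(x)=\tfrac12\|D(x-z)\|^2+\tfrac12\sum_{i=1}^2\langle a_i,D(x-z)\rangle^2 .$$
On the event $\mathcal E=\{\|a_1\|^2+\|a_2\|^2\le4n\}$, the Hessian has spectrum in $[\theta,5n]\subseteq[\theta,\theta\kappa]$. Let the $f_t$ be independent copies of $(\alpha/\theta)f$ conditioned on $\mathcal E$. The Chernoff bound gives $\Pr(\mathcal E^c)\le(2/e)^n\le\theta/8$.

**The mean answer.** Fix a duel and set $u=x-y$ and $m=(x+y)/2$. Let $u',m'$ be their projections on $\mathbb R^n$, and let $b=\langle u-u',m-m'\rangle$. Call the duel *blind* if
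$$|\langle u',z\rangle|\le\tfrac{\sqrt\theta}5\|u'\|\quad\text{and}\quad|\langle m',z\rangle|\le\tfrac{\sqrt\theta}5\|m'\|.$$
Let $M_z=\mathbb E[\operatorname{sign}(f_t(x)-f_t(y))\mid z]$. We claim that there is $M_0(x,y)\in[-1,1]$, not depending on $z$, such that

$$|M_z-M_0|\le\theta\quad\text{on blind duels}.\tag{2}$$

If $u'=0$, take $M_0=\operatorname{sign}(b)$. Otherwise put $\tilde u=Du'$, $\tilde v=D(m'-z)$ and $r=\sqrt{\|m'\|^2+\theta}$. Then
$$\begin{aligned}
\|\tilde u\|^2&=\|u'\|^2-(1-\theta)\langle u',z\rangle^2,\\
\|\tilde v\|^2&=r^2-(1-\theta)\langle m',z\rangle^2-2\theta\langle m',z\rangle,\\
\langle\tilde u,\tilde v\rangle&=\langle u',m'\rangle-(1-\theta)\langle u',z\rangle\langle m',z\rangle-\theta\langle u',z\rangle.
\end{aligned}$$
Use $r^2\ge2\sqrt\theta\|m'\|$ and $r\ge\sqrt\theta$. On a blind duel, with $\Delta=6\theta/25$, we obtain

$$\left|\frac{\|\tilde u\|\|\tilde v\|}{\|u'\|r}-1\right|\le\Delta,\qquad
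\frac{|\langle\tilde u,\tilde v\rangle-\langle u',m'\rangle|}{\|u'\|r}\le\Delta.\tag{3}$$

Ignore the conditioning on $\mathcal E$ for now, and let $c$ be the cosine between $\tilde u$ and $\tilde v$. By polarization, $\sum_i\langle a_i,\tilde u\rangle\langle a_i,\tilde v\rangle$ has the law of
$$\|\tilde u\|\|\tilde v\|\big((1+c)E_1-(1-c)E_2\big)=\|\tilde u\|\|\tilde v\|\,S(c+U).$$
Here $E_1,E_2$ are independent standard exponentials, $S=E_1+E_2$, and $U=(E_1-E_2)/S$. The variable $U$ is uniform on $[-1,1]$ and independent of $S$, and $\mathbb E[1/S]=1$. Writing $\operatorname{clip}$ for projection onto $[-1,1]$, we get
$$\mathbb E\operatorname{sign}(f(x)-f(y))=\mathbb E\operatorname{clip}\frac{b+(1+S)\langle\tilde u,\tilde v\rangle}{S\|\tilde u\|\|\tilde v\|}.$$
Define
$$M_0=\mathbb E\operatorname{clip}\frac{b+(1+S)\langle u',m'\rangle}{S\|u'\|r}.$$
The function $\operatorname{clip}$ is 1-Lipschitz, and $|\operatorname{clip}(\lambda t)-\operatorname{clip}(t)|\le|\lambda-1|$ for $\lambda>0$. By (3), the two expectations differ by at most $\Delta+\Delta\,\mathbb E[1+1/S]=3\Delta$. Conditioning on $\mathcal E$ adds at most $\theta/4$, which proves (2).

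**The errors.** Duels that are not blind are answered truthfully. On a blind duel, with probability $\theta$, replace the answer by a random sign with mean $(1-\theta)(M_0-M_z)/\theta$. This is possible by (2), and the resulting answer has mean $(1-\theta)M_0$.

Consider a reference run in which every answer has mean $(1-\theta)M_0$. It is independent of $z$, and can be coupled to agree with the real run until the first duel that is not blind. For a fixed unit vector $w$ and $t\ge0$, we have $\Pr(\langle w,z\rangle\ge t)\le e^{-nt^2/2}$ (Ball, 1997). So each reference duel fails to be blind with probability at most $4e^{-n\theta/50}$. The reference output is within $1/2$ of $z$ only if their cosine is at least $\sqrt3/2$, which has probability at most $e^{-3n/8}$.

The success probability averaged over $z$ is therefore at most $5Te^{-n\theta/50}\le6Te^{-H/250}$. ∎

## 4. Eliminating Candidates using the Comparison Oracle

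Comparisons do not change when a function is shifted or multiplied by a positive constant. In Secs. 4 and 5 we therefore take $\alpha=1$, $\beta=\kappa$ and $f_t(x^*)=0$. We also assume $\theta\le1/20$. Set
$$\rho=\frac1{2\kappa},\qquad\eta=\frac{\rho}{4\sqrt\kappa}.$$
Let $Z_0$ be an $\eta$-net of the unit ball, contained in the ball, with $|Z_0|\le(3/\eta)^d$. Let $z^\circ\in Z_0$ be within $\eta$ of $x^*$.

A *stage of cost $\Xi\ge2$* is a procedure that takes a nonempty set $Z\subseteq Z_0$ and $\delta'\in(0,1/2]$. It plays at most $\Xi\ln(2/\delta')$ duels, lists at most that many points, and deletes some elements of $Z$. Whenever $z^\circ\in Z$, with probability at least $1-\delta'$ one of the following must hold:

- **(a)** it lists a point within $\rho$ of $x^*$;
- **(b)** it keeps $z^\circ$ and deletes at least $|Z|/\Xi$ elements.

Any such stage gives a learner. The selection step below is the round-robin rule for imprecise comparisons (Ajtai et al., 2016).

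> **Algorithm 1: Eliminate-and-Select**
>
> Set $K=\lceil\log_2(1/\epsilon)\rceil$, $J=\lceil\Xi\ln(2|Z_0|)\rceil$ and $\delta'=\delta/(2JK)$. Repeat $K$ times:
>
> 1. Starting from $Z=Z_0$, run $J$ stages, stopping early if $Z$ is empty. Let $\mathcal L$ contain all listed points.
> 2. Duel each pair in $\mathcal L$ a total of $O(\ln(2K|\mathcal L|/\delta))$ times and take majorities. Let $\hat x$ have the most wins.
> 3. Change coordinates so that the ball of radius $1/2$ around $\hat x$ becomes the unit ball.
>
> Return the last $\hat x$, in the original coordinates.

**Lemma 2.** *With probability at least $1-\delta$, Alg. 1 returns a point within $\epsilon$ of $x^*$. It plays $(2d\kappa\Xi)^{O(1)}K\ln^3(2K/\delta)$ duels.*

*Proof.* Consider a repetition with $x^*$ in the unit ball. Alternative (b) cannot hold $J$ times, since $|Z_0|(1-1/\Xi)^J<1$. So, except with probability $\delta/(2K)$, some listed point is within $\rho$ of $x^*$.

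If $\|y-x^*\|>\sqrt\kappa\,\|x-x^*\|$, then $f(y)>f(x)$ for every $f\in\mathcal F(x^*)$. By the Azuma–Hoeffding inequality, $x$ wins all such majority votes, except with probability $\delta/(2K)$.

A vertex with the most wins in a tournament reaches every other vertex by a path of at most two wins. Thus $\|\hat x-x^*\|\le\kappa\rho=1/2$. The change of coordinates preserves $\kappa$, so the argument can be repeated. The count of duels follows from $|\mathcal L|\le J\Xi\ln(2/\delta')$. ∎

## 5. Bounded-Error Case: Algorithms and Analysis

**Theorem 3.** *Let $0\le\theta\le1/20$ and $K=\lceil\log_2(1/\epsilon)\rceil$. In the bounded-error model, a point within $\epsilon$ of $x^*$ can be found with probability at least $1-\delta$ using*
$$(2d\kappa)^{O(1+H\ln^2(2d\kappa))}\;K\ln^3(2K/\delta)$$
*duels.*

*Proof.* Apply Lem. 2 with the cheaper of the stages in Props. 6 and 9 below. ∎

**Remark 1.** The exponential cost needs both changing functions and uneven errors. For a fixed function, majority votes remove the errors. If the functions change but each answer is flipped with the same known probability $\theta<1/2$, then $o_t/(1-2\theta)$ is unbiased. Using it in the estimators below gives the bound for $H=0$, times a power of $1/(1-2\theta)$.

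### 5.1. The exponent $\theta^2\kappa$

**Algorithmic ideas.** As in Saha et al. (2021), we duel two points on opposite sides of a center $x$. Suppose the duel direction is a standard Gaussian shifted by about $\theta\sqrt\kappa$ along $x-x^*$. By (1), the mean answer then exceeds the error level. Importance weights simulate this experiment for all candidates at once, at a cost exponential in the squared shift.

We must also make many false candidates fail the test. For this we choose a center around which the reweighted candidates have mean zero and light tails. We then combine several shifts into a test that is almost linear, so that it averages to almost zero.

Let $k=\lceil6\log_2\kappa\rceil+32$. Increasing $\theta$ only enlarges the model, so we may assume
$$R:=160\,k\,\theta\sqrt\kappa\ge1.$$

The next lemma is in the spirit of low-entropy reweightings of a measure (Eldan, 2020). The proofs of Lems. 4, 5, 7 and 8 are in Appendix A.

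**Lemma 4.** *Let $x$ maximize $\sum_{z\in Z}(\rho^2+\|x-z\|^2)^{-R^2}$, and put $v_z=(x-z)/\sqrt{\rho^2+\|x-z\|^2}$. There is a probability distribution $\mu$ on $Z$ such that, for every unit vector $n$,*
$$\mu(z)\le\frac{(6\kappa)^{2R^2+1}}{|Z|},\qquad\mathbb E_\mu v_z=0,\qquad\mathbb E_\mu e^{R^2\langle n,v_z\rangle^2}\le100R\kappa^2.$$

Let $\sigma(y)=2\Phi(y)-1$, where $\Phi$ is the standard normal distribution function. The test uses the nodes and weights of the interpolation formula of Riesz (1914). For $j=1,\dots,k$, set
$$\vartheta_j=\frac{(2j-1)\pi}{4k},\quad t_j=\sin\vartheta_j,\quad c_j=(-1)^{j-1}\frac{\cos\vartheta_j/t_j^2}{\cos\vartheta_1/t_1^2},\qquad\Gamma(y)=\sum_{j=1}^kc_j\,\sigma(t_jy).$$

**Lemma 5.** *The function $\Gamma$ is odd, and:*

1. $\sum_j|c_j|\le\pi^2/8$;
2. $\frac23\sigma(y/(2k))\le\Gamma(y)\le1$ *for* $y\ge0$;
3. $|\Gamma(y)-\Gamma'(0)y|\le\frac13\,2^{-k}|y|e^{y^2}$ *for all* $y$.

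> **Algorithm 2: Local-Stage**
>
> Set $\gamma=\theta/(10\kappa^2)$, $B=10e^{R^2}/\theta$ and $N=\lceil50B^2\theta^{-2}\ln(2k|Z_0|/\delta')\rceil$.
>
> 1. Compute $x$ and the vectors $v_z$ of Lem. 4. List $x$.
> 2. For $i=1,\dots,N$, draw $u_i\sim\mathcal N(0,I_d)$, play $(x+\gamma u_i/\|u_i\|^2,\ x-\gamma u_i/\|u_i\|^2)$, and receive $o_i$.
> 3. Define $\hat G(w)=\frac1N\sum_io_i\min\{B,\ e^{\langle u_i,w\rangle-\|w\|^2/2}\}$.
> 4. Delete every $z$ with $\sum_jc_j\hat G(Rt_jv_z)<5\theta$.

**Proposition 6.** *Alg. 2 is a stage of cost $d\,(2\kappa)^{O(1+\theta^2\kappa\ln^2(2\kappa))}$.*

*Proof.* If $\|x-x^*\|\le\rho$, then (a) holds. Otherwise $\|\nabla f_i(x)\|>\rho$, and we let $n_i$ be the normalized gradient.

**Estimation.** Fix $\|w\|\le R$. The weight $L(u)=e^{\langle u,w\rangle-\|w\|^2/2}$ changes $\mathcal N(0,I)$ into $\mathcal N(w,I)$, so
$$\mathbb E[\operatorname{sign}\langle n_i,u\rangle\, L(u)]=\sigma(\langle n_i,w\rangle).$$
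Given the past and $f_i$, the mean of the $i$-th term of $\hat G(w)$ differs from this value for three reasons.

- Truncation contributes at most $\mathbb E[L^2]/B\le\theta/10$.
- Wrong answers contribute at most $2\theta$.
- By smoothness, the true comparison equals $\operatorname{sign}\langle n_i,u_i\rangle$ unless $|\langle n_i,u_i\rangle|\le\kappa\gamma/(4\rho)=\theta/20$. Under $\mathcal N(w,I)$ this has probability at most $\theta/20$, so it contributes at most $\theta/10$.

By Azuma–Hoeffding, with probability $1-\delta'$ the sampling error is at most $\theta/5$ at all $k|Z|$ vectors used. The total error is then at most $2.4\theta$. By Lem. 5(1), the statistic in Step 4 is within $3\theta$ of
$$\bar\Gamma(z)=\frac1N\sum_i\Gamma(R\langle n_i,v_z\rangle).$$

**The candidate $z^\circ$ survives.** Let $r=\|x-x^*\|>\rho$. By (1), $\langle n_i,x-z^\circ\rangle\ge r/\sqrt\kappa-\eta\ge r/(2\sqrt\kappa)$. The denominator of $v_{z^\circ}$ is at most $2r$. Thus $R\langle n_i,v_{z^\circ}\rangle\ge40k\theta$. Since $\sigma(y)\ge0.68y$ on $[0,1]$, Lem. 5(2) gives $\bar\Gamma(z^\circ)\ge\frac23\sigma(20\theta)\ge8\theta$.

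**Many candidates are deleted.** For every unit $n$, Lems. 4 and 5(3) give
$$|\mathbb E_\mu\Gamma(R\langle n,v_z\rangle)|\le\tfrac{100}3\,2^{-k}R^2\kappa^2\le2^{16}k^2\kappa^3\,2^{-k}\,\theta\le\theta.$$
The last step uses $2^{k/2}\ge k^2$ and $2^{k/2}\ge2^{16}\kappa^3$. So $\mathbb E_\mu\bar\Gamma\le\theta$. As $\bar\Gamma\ge-1$, the set $\{\bar\Gamma<2\theta\}$ has $\mu$-measure at least $\theta/2$. All of it is deleted, and by Lem. 4 it is at least a $\frac\theta2(6\kappa)^{-2R^2-1}$ fraction of $Z$.

The cost follows from this fraction, the value of $N$, and $1/\theta\le160k\sqrt\kappa$. ∎

### 5.2. The exponent $\theta d$

**Algorithmic ideas.** For large $\kappa$ the margin (1) is too small, and we use global convexity instead. Moving a fraction $s$ of the way toward $x^*$ multiplies every $f_t$ by at most $1-s$. This raises the chance of beating an independent copy of the starting point by about $s/\ln(d\kappa)$. On the other hand, suppose the starting distribution is stationary under moves toward a random candidate. Then the average candidate gains nothing.

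Such a stationary distribution is the *core* of Bubeck et al. (2017). To estimate the gains, we need bounded importance weights for an arbitrary candidate set. We obtain them by interrupting any move that enters a region of much smaller probability. A fixed-point argument restores stationarity, and stationarity in turn forces at least half of the moves to finish.

Let $\ell=\ln(36d\kappa^3)$. Increasing $\theta$ if necessary, assume $\theta\ge1/(20d\ell)$, and put $s=165\,\theta\ell$. Suppose for now that $s\le1/2$. Partition $[-1,1]^d$ into cubic cells of side $h$, and define $\Lambda$, where
$$\frac{\theta^2\eta^2}{12\kappa d}\le h\le\frac{\theta^2\eta^2}{6\kappa d},\qquad\Lambda=\frac{9d}h\,e^{2sd}.$$

Given a distribution $p$ on cells, a *move toward $z$* is defined as follows. Draw $C\sim p$, a uniform point $X\in C$, and an independent uniform $\xi\in[1/2,1]$. Travel along the segment from $X$ to $X+s(z-X)$. The move is *interrupted* as soon as it enters a cell $D$ with
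$$p(D)<\xi\Lambda^{-4}p(C).$$
If this never happens, it is *completed*. Let $C'$ be the final cell, $p_z$ its law, and $\chi_z$ the probability of completion.

**Lemma 7.** *There are distributions $p,q$ on cells such that*
$$\frac1{|Z|}\sum_{z\in Z}p_z=p,\qquad\frac1{|Z|}\sum_{z\in Z}\chi_z\ge\frac12,\qquad p_z\le6d\Lambda^5q\quad\text{for all }z\in Z.$$

Fix these $p,q$. Let $\zeta$ be uniform on the segment $[-\eta e_1,\eta e_1]$. For a distribution $r$ on cells, let $\hat r$ be the law of a uniform point in an $r$-random cell plus an independent $\zeta$. For independent $Y\sim\hat p$ and $V\sim\hat r$, define
$$A_f(r)=\mathbb E\operatorname{sign}(f(Y)-f(V)),\qquad b_z=55\,\theta\,(\chi_z-\theta)_+^2 .$$

**Lemma 8.** *For every $f\in\mathcal F(x^*)$, we have $A_f(p)=0$. If $\hat p$ gives mass at most $\theta$ to the ball of radius $\rho$ around $x^*$, then $A_f(p_{z^\circ})\ge b_{z^\circ}-4\theta$.*

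> **Algorithm 3: Global-Stage**
>
> 1. If $s>1/2$, list all of $Z_0$ and stop.
> 2. Compute $p,q$ from Lem. 7. List $\lceil\theta^{-1}\ln(1/\delta')\rceil$ independent samples from $\hat p$.
> 3. Set $N=\lceil2(6d\Lambda^5/\theta)^2\ln(2|Z_0|/\delta')\rceil$. For $i=1,\dots,N$, independently draw $Y_i\sim\hat p$ and $D_i\sim q$. Let $V_i$ be a uniform point of $D_i$ plus a fresh $\zeta$. Play $(Y_i,V_i)$ and receive $o_i$.
> 4. Delete every $z$ with $\frac1N\sum_io_i\,p_z(D_i)/q(D_i)<b_z-7\theta$.

**Proposition 9.** *Alg. 3 is a stage of cost $(2d\kappa)^{O(1+\theta d\ln(2d\kappa))}$.*

*Proof.* If $s>1/2$, then (a) holds, and $|Z_0|\le(3/\eta)^{2sd}$ is within the stated cost. Let $s\le1/2$. If $\hat p$ gives mass more than $\theta$ to the $\rho$-ball around $x^*$, then Step 2 gives (a) with probability at least $1-\delta'$. Assume that it does not.

Wrong answers bias the statistic in Step 4 by at most $2\theta$. By Azuma–Hoeffding, with probability $1-\delta'$ the statistic is within $3\theta$ of $\bar A(z)=\frac1N\sum_iA_{f_i}(p_z)$ for all $z$. On this event $z^\circ$ survives, by Lem. 8.

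Every survivor satisfies $\bar A(z)-b_z+10\theta\ge0$. By linearity and Lems. 7 and 8, the average of $\bar A$ over $Z$ is zero. By Jensen's inequality, the average of $b_z$ is at least $55\theta(0.45)^2\ge11\theta$. So $\bar A(z)-b_z+10\theta$ has average at most $-\theta$. It is always at least $-2$, because $b_z\le s/(3\ell)\le1$. Hence at least a $\theta/2$ fraction of $Z$ is deleted.

The cost follows from $\Lambda=(2d\kappa)^{O(1)}e^{2sd}$. ∎

## 6. Noiseless Case: Sincere Dissent

The errors in Thm. 1 are tailored to each duel. Sincere dissenters have less freedom, since each must follow one convex function drawn independently of the duel. They can still hide the optimum.

**Theorem 10.** *There are absolute constants $C,c>0$ such that the following holds for $0<\theta\le1/2$. For every learner using $T\ge1$ rounds, there is a sincere-dissent instance on which*
$$\Pr(\|\hat x-x^*\|\le1/4)\le C\,T\,e^{-c\sqrt H}.$$
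*This holds even if each round reveals the value and gradient of $f_t$ at both queried points.*

**Remark 2.** By Thms. 3 and 10, the query complexity in both models is polynomial in $d\kappa$ when $H=O(\ln^{-2}(2d\kappa))$ and $\theta\le1/20$. It is superpolynomial when $H/\ln^2(2d\kappa)\to\infty$. So both thresholds lie at $\max\{1/d,1/\sqrt\kappa\}$, up to logarithmic factors.

We start from a population that does not depend on $x^*$. We then move the minimizers of most of its members to $x^*$, changing each function only on a region that a fixed query almost never hits. Users and minimizers are indexed by sparse random sets, and a user agrees when the two sets are disjoint. This is the product distribution for set disjointness of Babai et al. (1986).

**Construction.** By enlarging $C$, we may assume that $H$ exceeds a large absolute constant. Set
$$p=\max\Big\{\sqrt{15000/\kappa},\ \sqrt{\theta/(2d)}\Big\},\qquad n=\lfloor\theta/(2p^2)\rfloor,\qquad m=np.$$
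Since $\theta/p\ge\sqrt H/123$, we have $p\le1/4$, $1\le n\le d$, $2pm\le\theta$ and $m\ge\theta/(4p)\ge\sqrt H/492$. Define
$$\psi(t)=\begin{cases}p^2/4-pt+t^2/(2p),&t\le0,\\(p-t)^2/2-p^2/4,&0\le t\le p,\\p(t-p)^2/2-p^2/4,&t\ge p.\end{cases}$$
This function is $p$-strongly convex and $(1/p)$-smooth. Put $t^\dagger=-\psi'(t)$, applied coordinatewise to vectors. Substitution on the three pieces gives
$$t^{\dagger\dagger}=t,\qquad\psi(t)+\psi(t^\dagger)+t\,t^\dagger=0.$$
For $a\in\{0,1\}^n$, let $f_a(x)=\sum_i\psi(x_i)+\langle a,x\rangle$. Then $\nabla f_a(x)=a-x^\dagger$, and for $z\in\{0,1\}^n$,

$$f_a(x)+\langle\nabla f_a(x),z-x\rangle=\langle a,z\rangle-f_z(x^\dagger).\tag{4}$$

The region that we will leave unchanged is
$$G(a,z)=\Big\{x:\ \min\{f_a(x),f_z(x^\dagger)\}\ge\tfrac p{100}\big(\|x-z\|^2+\|x^\dagger-a\|^2\big)\Big\}.$$
The following two lemmas are proved in Appendix B.

**Lemma 11.** *If $\langle a,z\rangle=0$, there is a $(p/100)$-strongly convex, $(150/p)$-smooth function $f_{a,z}$ that is minimized at $z$ and has the same values and gradients as $f_a$ on $G(a,z)$.*

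**Lemma 12.** *Let all coordinates of $a$ and $z$ be independent Bernoulli$(p)$ variables. For every fixed $x$, we have $\Pr(x\notin G(a,z))\le4e^{-m/2100}$.*

*Proof of Thm. 10.* Draw $z$ once, and a fresh $a$ in each round, as in Lem. 12. Use $f_{a,z}$ if $\langle a,z\rangle=0$, and $f_a$ otherwise.

Call $z$ *legal* if $\|z\|^2\le2m$. This has probability at least $1-e^{-m/3}\ge1/2$. For legal $z$, the probability of dissent is at most $2pm\le\theta$. All functions obey the curvature bounds of Lem. 11, whose ratio is $15000/p^2\le\kappa$. We obtain a valid instance by adding $\frac p2\sum_{i>n}x_i^2$, rescaling the variable by $\sqrt{2m}$, and multiplying by a constant. We continue in the unscaled coordinates.

Consider the reference run that always uses $f_a$. Its queries in each round are independent of $z$ and of that round's $a$. By Lems. 11 and 12, it differs from the real run with probability at most $8Te^{-m/2100}$.

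The reference output $\hat x$ is independent of $z$. If $\|\hat x-z\|\le\sqrt{2m}/4$, then rounding $\hat x$ to $\{0,1\}^n$ gives at most $m/2$ disagreements with $z$. For any fixed binary vector, the number of disagreements stochastically dominates $\mathrm{Bin}(n,p)$. So this event has probability at most $e^{-m/8}$.

Conditioning on legality, some legal $z$ has success probability at most $18Te^{-m/2100}$. ∎

## 7. Conclusion and Perspective

Agreement on a minimizer makes non-stationary dueling optimization well posed. With polynomially many duels, however, the tolerable dissent falls from almost $1/2$ for a single function to about $\max\{1/d,1/\sqrt\kappa\}$. Under bounded error, the exponent beyond this threshold is $\min\{\theta d,\theta^2\kappa\}$ up to logarithmic factors.

For sincere dissent we have located the threshold but not the exponent, which lies between $\Omega(\sqrt H)$ and $\tilde O(H)$. It also remains open to remove the logarithms, to treat $\theta$ close to $1/2$, and to make the algorithms computationally efficient.

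## References

- Ajtai, M., Feldman, V., Hassidim, A., and Nelson, J. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*, 12(2), 2016.
- Babai, L., Frankl, P., and Simon, J. Complexity classes in communication complexity theory. In *FOCS*, 1986.
- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Belloni, A., Liang, T., Narayanan, H., and Rakhlin, A. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. In *COLT*, 2015.
- Bubeck, S., Lee, Y. T., and Eldan, R. Kernel-based methods for bandit convex optimization. In *STOC*, 2017.
- Chen, Q., Scheinberg, K., and Xiong, Z. First-order information from noisy comparison oracles. arXiv:2611.29941, 2026.
- Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.
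- Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.
- Ge, L., Halpern, D., Kehne, G., and Vorobeychik, Y. Linear social choice with few queries: A moment-based approach. arXiv:2603.19510, 2026.
- Jamieson, K. G., Nowak, R., and Recht, B. Query complexity of derivative-free optimization. In *NeurIPS*, 2012.
- Lu, Y., Jadav, H., Pedramfar, M., Singh, R., and Aggarwal, V. Online convex optimization with dueling feedback. arXiv:2608.15050, 2026.
- Richtárik, P. and Mahran, A. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.
- Riesz, M. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresbericht der DMV*, 23, 1914.
- Risteski, A. and Li, Y. Algorithms and matching lower bounds for approximately-convex optimization. In *NeurIPS*, 2016.
- Saha, A., Koren, T., and Mansour, Y. Dueling convex optimization. In *ICML*, 2021.
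- Singer, Y. and Vondrák, J. Information-theoretic lower bounds for convex optimization with erroneous oracles. In *NeurIPS*, 2015.
- Taylor, A. B., Hendrickx, J. M., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.
- Turan, B., Uribe, C. A., Wai, H.-T., and Alizadeh, M. On robustness of the normalized subgradient method with randomly corrupted subgradients. arXiv:2009.13725, 2020.

# Supplementary Material

## A. Appendix for Sec. 5

### A.1. Proof of Lem. 4

Write $\lambda=R^2$, and let $F$ be the function being maximized. It is continuous, positive and vanishes at infinity, so a maximizer $x$ exists. Put $r_z=\sqrt{\rho^2+\|x-z\|^2}$ and $\mu(z)\propto r_z^{-2\lambda-1}$.

The equation $\nabla F(x)=0$ says that $\mathbb E_\mu v_z=0$. It also places $x$ in the convex hull of $Z$. Thus $\rho\le r_z\le3$, which gives the bound on $\mu(z)$.

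Fix a unit vector $n$, and let $w_z=\langle n,v_z\rangle$. For real $\tau$,
$$\rho^2+\|x+\tau n-z\|^2=r_z^2(1-w_z^2)+(\tau+r_zw_z)^2,$$
where $r_z^2(1-w_z^2)\ge\rho^2$ and $|r_zw_z|\le2$. Take a $(\rho/R)$-net of $[-2,2]$ with at most $3R/\rho$ points. For each $z$, some $\tau$ in this net makes the displayed expression at most $r_z^2(1-w_z^2)(1+1/\lambda)$. Its $(-\lambda)$-th power is then at least $r_z^{-2\lambda}e^{\lambda w_z^2-1}$. By maximality of $x$,
$$\sum_zr_z^{-2\lambda}e^{\lambda w_z^2}\le e\sum_\tau F(x+\tau n)\le\frac{3eR}\rho\sum_zr_z^{-2\lambda}.$$
Passing to the weights $r_z^{-2\lambda-1}$ loses a factor of at most $3/\rho$. Finally, $9eR/\rho^2\le100R\kappa^2$. ∎

### A.2. Proof of Lem. 5

**Part 1.** On $(0,\pi/2)$,
$$1/\vartheta-\cot\vartheta\le1/\sin\vartheta-\cot\vartheta=\tan(\vartheta/2)\le\tfrac12\tan\vartheta.$$
Taking a logarithmic derivative, we see that $\vartheta^2\cos\vartheta/\sin^2\vartheta$ is nonincreasing. So $|c_j|\le(2j-1)^{-2}$, and these bounds sum to at most $\pi^2/8$.

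**Part 2.** The numbers $|c_j|t_j$ are proportional to $\cot\vartheta_j$. By concavity, $\sigma(t_jy)/t_j$ is nonincreasing in $j$. Hence $\Gamma(y)$ is an alternating sum of nonincreasing terms, starting with $\sigma(t_1y)\le1$. The second term is at most $\cot(3\vartheta_1)/\cot\vartheta_1\le1/3$ times the first. Also $t_1\ge1/(2k)$.

**Part 3.** The Chebyshev polynomial $T_{2k}$ satisfies $T_{2k}(\sin\vartheta)=(-1)^k\cos(2k\vartheta)$. Its roots are therefore the numbers $\pm t_j$, and differentiation shows that $1/T_{2k}'(t_j)$ is proportional to $c_jt_j^2$. By Lagrange interpolation, $Q/T'_{2k}$ sums to zero over the roots whenever $\deg Q\le2k-2$. Taking $Q(t)=t^{2i-1}$ gives
$$\sum_jc_jt_j^{2i+1}=0\qquad(1\le i\le k-1).$$
So the Taylor polynomial of $\Gamma$ of degree $2k-1$ is $\Gamma'(0)y$. The corresponding remainder for $\sigma(y)=\sqrt{2/\pi}\int_0^ye^{-t^2/2}dt$ is at most
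$$\sqrt{2/\pi}\,\frac{|y|^{2k+1}}{(2k+1)2^kk!}.$$
Now use Part 1, together with $\frac{\pi^2}8\sqrt{2/\pi}<1$ and $y^{2k}/k!\le e^{y^2}$. ∎

### A.3. Proof of Lem. 7

**Two geometric facts.** Fix $z$. For almost every starting point, consecutive cells along the segment share a facet, because the starting points whose segments meet a face of codimension two form a null set. Moreover, for every cell $D$,

$$\operatorname{vol}\{x\in[-1,1]^d:\ [x,\,x+s(z-x)]\text{ meets }D\}\le\Lambda h^d.\tag{5}$$

To prove (5), consider the at most $3d/h$ multiples $\tau$ of $h/(4d)$ in $[0,s]$. If the segment meets $D$, then for one such $\tau$ the point $x+\tau(z-x)$ lies in the cube of side $h(1+1/d)$ concentric with $D$. For each $\tau$, the set of such $x$ has volume at most $e\,h^d(1-s)^{-d}\le3h^de^{2sd}$.

**Stationarity.** Suppose a segment visits the cells $C=D_0,D_1,\dots$. The probability of interruption at $D_j$ is
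$$\Pr_\xi\Big(p(D_j)<\xi\Lambda^{-4}p(C)\le\min_{i<j}p(D_i)\Big).$$
This is continuous in $p$ where $p(C)>0$. After multiplication by $p(C)$ it is continuous everywhere, and the same holds for the probability of completion. By dominated convergence, $p\mapsto\frac1{|Z|}\sum_zp_z$ is a continuous map of the simplex to itself. Brouwer's theorem gives a fixed point $p$.

**Completion.** Draw $z$ uniformly from $Z$, and put $W=\ln(p(C')/p(C))$. Both $C$ and $C'$ have law $p$, so $W$ is almost surely finite and $\mathbb EW=0$. The starting point has density $p(C)/h^d$, so (5) gives
$$\mathbb Ee^W=\sum_Dp(D)\,\mathbb E\frac{\mathbf 1(C'=D)}{p(C)}\le\Lambda.$$
By Jensen's inequality,
$$\mathbb EW_-=\mathbb EW_+\le\mathbb E\ln(1+e^W)\le\ln(1+\Lambda)\le2\ln\Lambda.$$
An interrupted move has $W_->4\ln\Lambda$. So interruption has probability at most $1/2$.

**Bounded weights.** Let $\bar p(D)$ be the total mass of $D$ and its facet neighbors, and let $q$ be $\bar p$ normalized. Then $\bar p\le(2d+1)q\le3d\,q$. If a move from $C$ ends in $D$, then $D$ or its predecessor has mass at least $\frac12\Lambda^{-4}p(C)$. Thus $p(C)\le2\Lambda^4\bar p(D)$. Integrating over the starting points in (5) gives $p_z(D)\le2\Lambda^5\bar p(D)\le6d\Lambda^5q(D)$. ∎

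### A.4. Proof of Lem. 8

Restrict $f$ to a line. On either side of its minimum, points at distance $t$ have values differing by at least $t^2/2$. So the points with values in an interval $I$ have total length at most $2\sqrt{2|I|}$. Because of the perturbation $\zeta$, it follows that

$$\Pr_{Y\sim\hat p}(f(Y)\in I)\le\sqrt{2|I|}/\eta.\tag{6}$$

In particular ties have probability zero, and $A_f(p)=0$ by symmetry.

Perform a move from $X$ toward $z^\circ$, ending at $X'=X+s'(z^\circ-X)$ with $0\le s'\le s$. Let $\tilde X$ be uniform in the final cell. Using one common $\zeta$, set
$$V_0=X+\zeta\sim\hat p,\qquad V_1=\tilde X+\zeta\sim\hat p_{z^\circ}.$$
Let $Y$ be the point $V_0$ of an independent copy of this experiment. Subtracting $A_f(p)=0$, we get

$$A_f(p_{z^\circ})=2\Pr\big(f(V_1)<f(Y)<f(V_0)\big)-2\Pr\big(f(V_0)<f(Y)<f(V_1)\big).\tag{7}$$

Call the experiment *far* if $\|V_0-x^*\|>\rho$. By assumption this has probability at least $1-\theta$. In a far experiment, $f(V_0)\ge\rho^2/2$ and
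$$f(z^\circ+\zeta)\le2\kappa\eta^2=\rho^2/8\le f(V_0)/4.$$
By convexity, $f(X'+\zeta)\le(1-3s'/4)f(V_0)$.

All points considered lie within $3\sqrt d$ of $x^*$, where $\|\nabla f\|\le3\kappa\sqrt d$. Replacing $X'$ by $\tilde X$ therefore changes $f$ by at most
$$\omega:=3\kappa dh\le\theta^2\eta^2/2\le s\rho^2/8.$$
So every far experiment has $f(V_1)\le f(V_0)+\omega$. If it is also completed, then $f(V_1)\le(1-s/2)f(V_0)\le e^{-s/2}f(V_0)$.

By the first of these bounds and (6), the second probability in (7) is at most $2\theta$.

For the first probability, note that in a far experiment $\ln f(V_0)$ lies in a fixed interval of length $\ln(9\kappa d/\rho^2)=\ell$. Split it into at most $3\ell/s$ pieces of length at most $s/2$. Let $w_i$ be the probability that the experiment is far, is completed, and has $\ln f(V_0)$ in piece $i$.

With probability $w_i^2/2$, both copies have these three properties and $f(Y)<f(V_0)$. In that case $f(V_1)\le e^{-s/2}f(V_0)\le f(Y)$. By Cauchy–Schwarz, the first term of (7) is at least
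$$\sum_iw_i^2\ge\frac s{3\ell}(\chi_{z^\circ}-\theta)_+^2=b_{z^\circ}.\qquad∎$$

## B. Appendix for Sec. 6

### B.1. Proof of Lem. 11

Let $\alpha_0=p/100$, $\beta_0=150/p$ and $L=\beta_0-\alpha_0$. We use the interpolation criterion of Taylor et al. (2017). Triples $(x_i,g_i,\varphi_i)$ are the points, gradients and values of an $\alpha_0$-strongly convex, $\beta_0$-smooth function if and only if, for all $i,j$,

$$\varphi_i-\varphi_j-\langle g_j,x_i-x_j\rangle\ge\frac{\alpha_0}2\|x_i-x_j\|^2+\frac{\|g_i-g_j-\alpha_0(x_i-x_j)\|^2}{2L}.\tag{8}$$

We need sufficiency for an infinite family, so we include the argument. Put $y_i=g_i-\alpha_0x_i$ and $h_i=\varphi_i-\frac{\alpha_0}2\|x_i\|^2$, and define
$$Q(y)=\sup_i\Big\{\langle y,x_i\rangle-h_i+\frac{\|y-y_i\|^2}{2L}\Big\}.$$
Condition (8) says that at $y=y_j$ the supremum is attained by $i=j$. So $Q$ is proper, closed and $(1/L)$-strongly convex, with $x_j\in\partial Q(y_j)$. Its conjugate $Q^*$ is convex and $L$-smooth, with $Q^*(x_j)=h_j$ and $\nabla Q^*(x_j)=y_j$. The function $Q^*+\frac{\alpha_0}2\|\cdot\|^2$ interpolates the triples.

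Apply this to $(z,0,0)$ together with the triples $(x,\nabla f_a(x),f_a(x))$ for $x\in G(a,z)$. Between two points of $G(a,z)$, condition (8) holds because $f_a$ belongs to the class.

Now consider $x\in G(a,z)$ and $z$, in either order. Since $\beta_0\ge3\alpha_0$, the right side of (8) is at most
$$\alpha_0\|x-z\|^2+\frac3{2\beta_0}\|\nabla f_a(x)\|^2=\frac p{100}\big(\|x-z\|^2+\|x^\dagger-a\|^2\big).$$
The left side is $f_a(x)$ in one order. In the other it is $f_z(x^\dagger)$, by (4) and $\langle a,z\rangle=0$. Both inequalities hold by the definition of $G(a,z)$. ∎

### B.2. Proof of Lem. 12

Except with probability $2e^{-m/3}$, both $\|a\|^2$ and $\|z\|^2$ are at most $2m$. The threshold in the definition of $G(a,z)$ is then at most

$$\frac p{50}\big(\|x\|^2+\|x^\dagger\|^2\big)+\frac2{25}np^2.\tag{9}$$

Define
$$\phi(t)=\begin{cases}p^2/4-pt+t^2/(4p),&t\le0,\\\psi(t),&0\le t\le p,\\-p^2/4,&t\ge p.\end{cases}$$
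On these three ranges, $t^2+(t^\dagger)^2$ is at most $2p^2+3t^2/p^2$, $p^2$ and $2p^2+3(t-p)^2$, respectively. Hence
$$\psi(t)-\frac p{50}\big(t^2+(t^\dagger)^2\big)\ge\phi(t)-\frac{p^3}{25}.$$
Put $Y_i=\phi(x_i)+a_ix_i$. It follows that $f_a(x)$ is at least (9) whenever $\sum_iY_i\ge np^2/8$.

Replacing $x_i>p$ by $p$, or $x_i<-4p$ by $0$, does not increase $Y_i$ for either value of $a_i$. To bound the lower tail we may therefore assume $-4p\le x_i\le p$. Then
$$\mathbb EY_i=\phi(x_i)+px_i\ge p^2/4,\qquad|Y_i-\mathbb EY_i|\le4p,\qquad\operatorname{Var}Y_i\le16p^3.$$
Bernstein's inequality gives
$$\Pr\Big(\sum_iY_i<\frac{np^2}8\Big)\le\exp\left(-\frac{(np^2/8)^2}{2(16+1/6)\,np^3}\right)\le e^{-m/2100}.$$
Since $x^{\dagger\dagger}=x$, the same argument with $(z,x^\dagger)$ in place of $(a,x)$ bounds $f_z(x^\dagger)$. A union bound completes the proof. ∎
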